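# HERMITE DECONVOLUTION WITH GENERIC STAIRCASE NOISE: MINIMAX RISKS AND MEETINGS OF RANDOM WALKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the density of $X$ from $n$ copies of $Z=X+\Sigma$. The noise is a known mixture of $d+1\ge2$ uniform laws on intervals $[0,v_l]$, whose lengths satisfy a Diophantine condition that holds almost everywhere. On a Sobolev-Hermite ball with index $s>1/2$, the minimax $\mathbb L^2$-risk is governed by the number of meetings of two independent random walks. Its order is $n^{-4s/(4s+7)}$ if $d=1$, $(\log n/n)^{2s/(2s+3)}$ if $d=2$, and $n^{-2s/(2s+3)}$ if $d\ge3$. For $d\ge2$, we obtain the exact constant. Suitably tuned, the Hermite estimator of Comte and Genon-Catalot attains these orders, and a weighted version attains the constant. For $d=1$, it is faster by a power of $n$ than the Fourier cut-off estimator and, if $s>7/2$, than every convolution kernel estimator.

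**Keywords.** Deconvolution. Diophantine approximation. Hermite basis. Lower bound. Pinsker constant. Random walk.

**MSC2010.** 62G07 - 62C20

## 1. Introduction

The purpose of this paper is to show that the Hermite deconvolution estimator can be much better than its known risk bound, and to prove lower bounds which match its true performance. The observations are

$$Z_i=X_i+\Sigma_i,\quad i=1,\dots,n,\tag{1}$$

where all the $X_i$'s and $\Sigma_i$'s are independent, with respective densities $f$ (unknown) and $f_\Sigma$ (known). Write $u^*(t)=\int e^{itx}u(x)dx$, and let $f_m$ be the projection of $f$ on the first $m$ Hermite functions. Comte and Genon-Catalot (2017, Proposition 5.2) build an estimator $\check f_m$ of $f_m$ such that

$$\mathbb E\|\check f_m-f\|^2\le\|f-f_m\|^2+\frac1{2\pi}\int_{|t|\ge\pi\sqrt m}|f^*(t)|^2dt+\frac1{2\pi n}\int_{|t|\le\pi\sqrt m}\frac{dt}{|f_\Sigma^*(t)|^2}.\tag{2}$$

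The last two terms form the usual bound for the Fourier cut-off estimator. The authors conclude that both methods have the same rate, the advantage of the Hermite basis being computational. When $|f_\Sigma^*(t)|\asymp(1+|t|)^{-r}$, both give the classical rate $n^{-2s/(2s+2r+1)}$ (see Fan (1991), Comte *et al.* (2006), Sacko (2020)).

We consider $\Sigma=UV$, where $U$ is uniform on $[0,1]$ and $V$ is independent of $U$ and takes $d+1$ positive values. Thus the noise is a multiplicatively censored discrete variable, and its density is a decreasing staircase. We assume a Diophantine condition (D), satisfied by almost every choice of these values. On a Sobolev-Hermite ball with index $s>1/2$, we prove that the minimax risk is as follows.

| Number of steps | Order of the minimax risk | Exact constant |
|---|---|---|
| 2 | $n^{-4s/(4s+7)}$ | not obtained |
| 3 | $(\log n/n)^{2s/(2s+3)}$ | Theorem 4.2 |
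| 4 or more | $n^{-2s/(2s+3)}$ | Theorem 4.2 |

In each case, $\check f_m$ attains this order for a suitable $m$. With two steps, the bound (2) and the cut-off estimator cannot do better than $n^{-4s/(4s+8)-o(1)}$.

The three regimes are those of the recurrence theorem of Pólya (1921). The inverse of the convolution is a sum over the points visited by a random walk, and its variance counts the meetings of two copies of this walk. The projection on $m$ Hermite functions stops the walks after about $\sqrt m$ steps, which a frequency cut-off does not do. The difference of the two walks is $d$-dimensional, so the expected number of meetings is of order $m^{1/4}$, $\log m$ or $1$.

Noises whose characteristic function has real zeros have been much studied. Hall and Meister (2007) propose ridge estimators. Feuerverger *et al.* (2008) recover the classical rate for a uniform noise under a moment condition. Belomestny and Goldenshluger (2021) extend this to real zeros lying on finitely many arithmetic progressions, and Goldenshluger and Kim (2021) give pointwise minimax rates. The assumptions of Belomestny and Goldenshluger exclude non-real zeros from a strip around the real axis. Our noises are of the opposite kind: $f_\Sigma^*$ has no real zero, but has complex zeros arbitrarily close to the axis.

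The closest work is that of Johnstone and Raimondo (2004), who apply Diophantine approximation to the deconvolution of one boxcar on the circle, in Gaussian white noise. Their problem is diagonal in the Fourier basis, and for badly approximable widths their rate on Sobolev balls corresponds to $n^{-s/(s+2)}$. In our model this is a lower bound for the cut-off estimator, but it is not the minimax rate. Inversion formulae for decreasing noise densities are used by van Es *et al.* (1998). To our knowledge, the first two rates of the table, the exact constants and the link with recurrence are new.

Section 2 sets out the notation and assumptions. Section 3 gives the upper bounds and Section 4 the minimax results. Fourier estimators are examined in Section 5, and Section 6 contains some remarks. All proofs are in Section 7, and the classical tools they use are stated in the Appendix.

## 2. About Hermite spaces and staircase noises

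### 2.1. Hermite basis and Sobolev-Hermite balls

We denote by $\|\cdot\|$ the norm of $\mathbb L^2(\mathbb R)$. The Hermite functions $h_j(x)=(2^jj!\sqrt\pi)^{-1/2}H_j(x)e^{-x^2/2}$, $j\ge0$, form an orthonormal basis, and $h_j^*=\sqrt{2\pi}\,i^jh_j$. Set $a_j(u)=\int uh_j$, $S_m=\mathrm{span}(h_0,\dots,h_{m-1})$ and, for $s,D>0$,

$$|u|_s^2=\sum_{j\ge0}j^s|a_j(u)|^2,\qquad \mathcal F=\{f\text{ probability density}:\ |f|_s^2\le D\}.$$

The standard Gaussian density $\phi$ satisfies $|\phi|_s=0$. For an estimator $\hat f$ based on (1), let

$$R_n(\hat f)=\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|^2,\qquad R_n^\star=\inf_{\hat f}R_n(\hat f).$$

The constants in $\lesssim$ and $\asymp$ may depend on the noise, on $s,D$ and on any parameter declared fixed.

### 2.2. The noise and its random walk

Let $d\ge1$. Let $v=(v_0,\dots,v_d)$ and $p=(p_0,\dots,p_d)$ have positive entries, with $\sum_l p_l=1$. We take

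$$f_\Sigma=\frac1\mu\sum_{l=0}^dp_l\mathbf 1_{[0,v_l]},\qquad\mu=p\cdot v.$$

Then

$$\frac1{f_\Sigma^*(z)}=\frac{-i\mu z}{P(z)},\qquad P(z)=1-\sum_{l=0}^dp_le^{izv_l}.\tag{3}$$

Let $(W_N)_{N\geq 0}$ be the walk on $\mathbb N^{d+1}$ which starts at $0$ and, at each step, adds one to its coordinate $l$ with probability $p_l$. Let $w_k$ be the probability that it visits $k$. Expanding a geometric series gives

$$\frac1{P(z)}=\sum_{k\in\mathbb N^{d+1}}w_ke^{izk\cdot v},\qquad\operatorname{Im}z>0.\tag{4}$$

For an independent copy $W'$ of $W$, define

$$\gamma(T)=\sum_{0\le N\le T}\mathbb P(W_N=W_N')=\sum_{k_0+\dots+k_d\le T}w_k^2 .$$

The last $d$ coordinates of $W-W'$ form an aperiodic walk on $\mathbb Z^d$, whose covariance matrix has determinant $2^dp_0\cdots p_d$. By the local limit theorem, $\mathbb P(W_N=W'_N)\sim(4\pi N)^{-d/2}(p_0\cdots p_d)^{-1/2}$. Hence

$$\gamma(T)\asymp\sqrt T\ \ (d=1),\qquad\gamma(T)\sim\frac{\log T}{4\pi\sqrt{p_0p_1p_2}}\ \ (d=2),\qquad\gamma(\infty)<\infty\ \ (d\ge3).\tag{5}$$

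### 2.3. The Diophantine condition

Let $\alpha=(v_1/v_0,\dots,v_d/v_0)$. We denote by $|\cdot|$ the sup norm of vectors, and by $\delta_q$ the distance from $q\alpha$ to $\mathbb Z^d$ in this norm.

**(D)** There is a nondecreasing function $\omega\ge1$ such that, for all integers $q\ge1$ and all $k\in\mathbb Z^d\setminus\{0\}$,

$$\delta_q^d\ge\frac1{q\,\omega(q)},\qquad\operatorname{dist}(k\cdot\alpha,\mathbb Z)\ge\frac1{|k|^d\omega(|k|)}.$$

Moreover $\omega(T)=T^{o(1)}$ and, if $d=2$, $\omega(T)=o(\log^3T)$.

By the Borel-Cantelli lemma, (D) holds for almost every $v$, with $\omega(T)=C\log^2(2+T)$. It holds with a constant $\omega$ when $\alpha$ is badly approximable, for instance for $v=(1,\sqrt2)$ or $v=(1,2^{1/3},2^{2/3})$. For $d\ne2$, it holds whenever the $v_l$'s are algebraic and linearly independent over $\mathbb Q$ (Schmidt (1970)).

## 3. Projection estimators of $f$

### 3.1. Risk bound

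The estimator in (2) is

$$\check f_m=\sum_{j=0}^{m-1}\check a_jh_j,\qquad\check a_j=\frac{(-i)^j}{\sqrt{2\pi}}\int_{|t|\le\pi\sqrt m}\Big(\frac1n\sum_{k=1}^ne^{itZ_k}\Big)\frac{h_j(t)}{f^*_\Sigma(t)}dt.$$

To study it, we set

$$\mathcal Ku(y)=-\mu\sum_kw_k\,u'(y+k\cdot v),\qquad\hat a_j=\frac1n\sum_{i=1}^n\mathcal Kh_j(Z_i),\qquad V_m=\sup_{y\in\mathbb R}\sum_{j=0}^{m-1}(\mathcal Kh_j(y))^2 .$$

**Proposition 3.1.** *Assume (D). Then $\mathbb E\hat a_j=a_j(f)$ and, for every $b>0$, $\max_{j<m}|\check a_j-\hat a_j|\le C_bm^{-b}$ with $C_b$ deterministic. Moreover $V_m\lesssim m^{3/2}\gamma(\sqrt m)$ and, if $d\ge2$,*

$$V_m\le(1+o(1))\frac{\mu^2}{3\pi}(2m)^{3/2}\gamma(\sqrt{2m}).\tag{6}$$

It follows that $\mathbb E\|\check f_m-f\|^2\le\|f-f_m\|^2+2V_m/n+O(m^{-b})$ for every $b$. Since $\|f-f_m\|^2\le Dm^{-s}$ on $\mathcal F$, (5) gives the following rates.

**Corollary 3.1.** *Assume (D) and let $s>0$.*

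1. *If $d=1$ and $m\asymp n^{4/(4s+7)}$, then $R_n(\check f_m)\lesssim n^{-4s/(4s+7)}$.*
2. *If $d=2$ and $m\asymp(n/\log n)^{2/(2s+3)}$, then $R_n(\check f_m)\lesssim(\log n/n)^{2s/(2s+3)}$.*
3. *If $d\ge3$ and $m\asymp n^{2/(2s+3)}$, then $R_n(\check f_m)\lesssim n^{-2s/(2s+3)}$.*

### 3.2. Weighted estimator

For $d\ge2$, set

$$\Gamma_n=\frac{\log n}{4\pi(2s+3)\sqrt{p_0p_1p_2}}\ \text{ if }d=2,\qquad\Gamma_n=\gamma(\infty)\ \text{ if }d\ge3,$$

and

$$T_n(D)=\Big(\frac{2^sD\pi(s+3)(2s+3)\,n}{s\mu^2\Gamma_n}\Big)^{\frac1{2s+3}},\qquad r_n(D)=\frac13\big(2^s(2s+3)D\big)^{\frac3{2s+3}}\Big(\frac{s\mu^2\Gamma_n}{\pi(s+3)n}\Big)^{\frac{2s}{2s+3}}.$$

We use the weights of Pinsker (1980).

**Proposition 3.2.** *Assume (D), $d\ge2$ and $s>0$. Let $m=\lceil T_n(D)^2/2\rceil$ and $\tilde f=\sum_{j<m}(1-(j/m)^{s/2})\check a_jh_j$. Then $R_n(\tilde f)\le(1+o(1))r_n(D)$.*

## 4. Lower bounds and minimax risks

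The next two theorems show that no estimator improves on these bounds.

**Theorem 4.1.** *Assume (D), $d=1$, $s>1/2$ and $D>0$. Then $R_n^\star\asymp n^{-4s/(4s+7)}$.*

**Theorem 4.2.** *Assume (D), $d\ge2$, $s>1/2$ and $D>0$. Then $R_n^\star\sim r_n(D)$ as $n\to\infty$.*

**Remark 4.1.** Take $v=(1,\sqrt2,\sqrt3,\sqrt5)$ and $p_l=1/4$. Then $W-W'$ is the nearest-neighbour walk on the face-centred cubic lattice, with holding probability $1/4$. The evaluation of its Green function by Watson (1939) gives

$$\Gamma_n=\frac{3\,\Gamma(1/3)^6}{2^{8/3}\pi^4}\simeq1.793.$$

**Remark 4.2.** The perturbations used for Theorem 4.1 extend over a length of order $\sqrt m$, although they change the density of $Z$ on a fixed interval only. They already use a fixed share of the tail allowed by $\mathcal F$, so keeping the densities nonnegative by a union bound over random signs would cost a logarithm. We avoid this loss by using the additive structure of the zeros of $P$, together with a volume estimate in the manner of Ball and Pajor (1990).

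## 5. Comparison with Fourier deconvolution estimators

For a deterministic $K\in\mathbb L^2(\mathbb R)$, which may depend on $n$, let $f_K^\diamond(x)=n^{-1}\sum_iK(x-Z_i)$. This class contains the deconvolution kernel estimators and the ridge estimators with deterministic tuning. The cut-off estimator $f^\diamond_\ell$ corresponds to $K^*=\mathbf 1_{[-\pi\ell,\pi\ell]}/f_\Sigma^*$.

**Proposition 5.1.** *Assume (D), $d=1$ and $s>1/2$. Then*

$$\inf_{\ell>0}R_n(f_\ell^\diamond)\ge n^{-\frac s{s+2}-o(1)},\qquad\inf_KR_n(f_K^\diamond)\ge n^{-\frac{2s+1}{2s+5}-o(1)}.$$

We always have $s/(s+2)<4s/(4s+7)$, and $(2s+1)/(2s+5)<4s/(4s+7)$ when $s>7/2$. So the Hermite basis brings a statistical gain as well as a computational one. Both exponents also occur in the periodic problem of Johnstone and Raimondo (2004), where they likewise come from the best rational approximations.

## 6. Extensions and concluding remarks

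For a staircase noise, $|tf_\Sigma^*(t)|$ is bounded and does not tend to zero, whatever the number of steps. The envelope of $f_\Sigma^*$ therefore does not determine the minimax rate, even when $f_\Sigma^*$ has no real zero.

Several questions remain open. We do not obtain the exact constant for $d=1$. For $s\le1/2$, we only prove upper bounds. Our estimators are tuned with the knowledge of $s$, and of $D$ for the exact constant, and we do not study a data-driven choice. Lengths which violate (D) are not covered.

## 7. Proofs

Condition (D) is assumed throughout. A quantity is called *negligible* if it is $O(T^{-b})$ for every $b$, where $T\to\infty$ is the current scale parameter. In the expression $C\eta$, the constant $C$ depends only on the noise and on $s$.

### 7.1. Formulae for Hermite functions

**Lemma 7.1.**

1. *Fix $A\ge1$ and $a\ge0$, and let $T=\sqrt{2m}$. Uniformly over complex $u\in S_m$ with $\|u\|=1$ and over $|\rho|\le1/(AT)$, we have $\|u(\cdot+i\rho)\|\le e^{1/A}+o(1)$, and $\int_{|t|>(1+1/A)T}|t|^a|u(t+i\rho)|dt$ is negligible.*
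2. *Let $J=\lceil s/2\rceil$ and $T\ge1$. If a Schwartz function $u$ satisfies $\|x^au^{(b)}\|\le LT^{a+b}$ for all integers $a,b\geq 0$ with $a+b\le2J$, then $|u|_s\lesssim LT^s$.*

*Proof.* (1) Both $\sqrt2\,xh_j$ and $\sqrt2\,h_j'$ are of the form $\sqrt jh_{j-1}\pm\sqrt{j+1}h_{j+1}$. So multiplication by $x$ and differentiation map $S_m$ into $S_{m+1}$, with norm at most $\sqrt{2m}$. Taylor's formula and dominated convergence give

$$\|u(\cdot+i\rho)\|\le\sum_{k\ge0}\frac{(1+k/m)^{k/2}}{A^kk!}\longrightarrow e^{1/A}.$$

For $k=\lfloor\sqrt m\rfloor$, the function $z^ku(z)$ belongs to $S_{m+k}$ and has norm $O(T^k)$. The same argument gives $\|t^ku(t+i\rho)\|=O(T^k)$. By the Cauchy-Schwarz inequality, the tail integral is $O(T^{a+1/2}(1+1/A)^{-k})$.

(2) The operator $\mathcal H=x^2-d^2/dx^2-1$ satisfies $\mathcal Hh_j=2jh_j$. We have $\|\mathcal H^Ju\|\lesssim LT^{2J}$, and Hölder's inequality gives $|u|_s\le\|u\|^{1-s/(2J)}\|\mathcal H^Ju\|^{s/(2J)}$. □

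### 7.2. Formulae for the function $P$

For an integer $q\ge0$, let $y_q=(0,q\alpha-r)\in\mathbb R^{d+1}$, where $r\in\mathbb Z^d$ is nearest to $q\alpha$. Thus $|y_q|=\delta_q$. Define the *cell* $I_q$ and the point $\tau_q$ by

$$I_q=\{t:|tv_0-2\pi q|\le\pi\},\qquad\tau_q=\frac{2\pi q}{v_0}-\frac{2\pi\,p\cdot y_q}\mu .$$

**Lemma 7.2.** *Uniformly in $q\ge0$, $t\in I_q$ and $0\le\rho\le1$,*

$$|P(t+i\rho)|\asymp|t-\tau_q|+\delta_q^2+\rho.\tag{7}$$

*If $\delta_q$ is small enough, $P$ has a zero $\tau_q-iQ(y_q)+O(\delta_q^3)$, where $Q$ is a fixed positive definite quadratic form on $\{0\}\times\mathbb R^d$.*

*Proof.* Let $\theta\in[-\pi,\pi]^{d+1}$ be congruent to $tv$ modulo $2\pi$. From $1-r\cos x=(1-r)+r(1-\cos x)$, we get $\operatorname{Re}P(t+i\rho)\asymp\rho+|\theta|^2$. Also $\operatorname{Im}P(t+i\rho)=-p\cdot\theta+O(\rho+|\theta|^2)$. Hence

$$|P(t+i\rho)|\asymp\rho+|\theta|^2+|p\cdot\theta|.$$

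Write $t=2\pi q/v_0+x$. Then $\theta\equiv xv+2\pi y_q$ and $|\theta_0|=|x|v_0$, so that $|\theta|\asymp|x|+\delta_q\asymp|t-\tau_q|+\delta_q$. If this quantity is below a suitable constant, the congruence is an equality and $p\cdot\theta=\mu(t-\tau_q)$, which gives (7). Otherwise, both sides of (7) are of order one.

Next, let $\xi=2\pi(y_q-(p\cdot y_q)v/\mu)$ and $Q(y_q)=\sum_lp_l\xi_l^2/(2\mu)$. The linear map $y_q\mapsto\xi$ is injective, $p\cdot\xi=0$ and $\tau_qv\equiv\xi$. For complex $w=O(\delta_q^2)$, Taylor's formula gives

$$P(\tau_q+w)=-i\mu\big(w+iQ(y_q)\big)+O(\delta_q^3).$$

Rouché's theorem concludes. □

Note that $|P(-t+i\rho)|=|P(t+i\rho)|$. By (3), (7) and (D), $1/f_\Sigma^*$ and each of its derivatives are polynomially bounded on the strip $0\le\operatorname{Im}z\le1$. Moreover, for $q\geq 1$,

$$\int_{I_q}|P(t+i\rho)|^{-2}dt\lesssim\min(\rho^{-1},\delta_q^{-2}).\tag{8}$$

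### 7.3. Asymptotic formulae

Fix $A\ge1$ and set

$$\mathcal N(T,\delta)=\#\{1\le q\le T:\delta_q\le\delta\},\qquad\Lambda(T,\delta)=\sum_{1\le q\le T,\ \delta_q\le\delta}\min(AT,\delta_q^{-2}).$$

**Lemma 7.3.** *For large $T$ and $T^{-1/2}\le\delta\le1$, we have $\mathcal N(T,\delta)\lesssim T\delta^d+\omega(T^2)$ and $\Lambda(T,1)\lesssim T\gamma(T)$. If $d\ge2$ and $0<\eta<1/d$ is fixed, then $\Lambda(T,T^{\eta-1/d})\le(C\eta+o(1))T\gamma(T)$.*

*Proof.* Write $M=T\delta^d$ and $\omega=\omega(T^2)$. The lattice

$$\mathcal L(T,\delta)=\{(q/T,(q\alpha-r)/\delta):q\in\mathbb Z,\ r\in\mathbb Z^d\}$$

has covolume $1/M$. Its dual is $\{(T(r-k\cdot\alpha),\delta k):r\in\mathbb Z,\ k\in\mathbb Z^d\}$. We use Theorem A.1 and its notation.

If $\lambda_1<1$, a shortest vector has $1\le q\le\lambda_1T$ and $\delta_q\le\lambda_1\delta$. Then (D) gives $\lambda_1^{d+1}\ge1/(M\omega)$.

If $\lambda^*<T$, a shortest dual vector has $0<|k|\le\lambda^*/\delta\le T^2$ and $\operatorname{dist}(k\cdot\alpha,\mathbb Z)\le\lambda^*/T$. Then (D) gives $(\lambda^*)^{d+1}\ge M/\omega$, which also holds if $\lambda^*\ge T$. Therefore

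$$\lambda_{d+1}\lesssim(\omega/M)^{1/(d+1)}.\tag{9}$$

When $M\ge\omega$, all the minima are $O(1)$, so $\mathcal N\lesssim M$. By monotonicity in $\delta$, $\mathcal N\lesssim M+\omega$ in all cases. If $d=2$, then $M\ge1$ and we have the sharper bound

$$\mathcal N\lesssim1+\lambda_1^{-1}+M\lambda_3+M\lesssim M+M^{2/3}\omega^{1/3}.$$

Now let $\delta'$ run over the numbers $\delta,\delta/2,\dots$ which are at least $T^{-1/2}$. Then

$$\Lambda(T,\delta)\le AT\,\mathcal N(T,T^{-1/2})+4\sum_{\delta'}\mathcal N(T,\delta')/\delta'^2 .$$

For $d=1$, this is $O(T^{3/2})$. For $d=2$, it is at most $CT\log(2+T\delta^2)+O(T\omega^{1/3})$, and $\omega^{1/3}=o(\log T)$. For $d\ge3$, (D) gives $\mathcal N(T,\delta')=0$ when $\delta'<(T\omega)^{-1/d}$, so the bound is $O(T\delta^{d-2}+\omega(T\omega)^{2/d})$. We conclude with (5). □

For $d\ge2$ and $0<\eta<1/(4d)$, let $B_\eta$ be the union of the cells $I_q$, $q\ge1$, which meet $[0,2T]$ and satisfy $\delta_q\le T^{\eta-1/d}$. Apply (8), and Lemma 7.3 with $(1+v_0)T$ and $2\eta$ in place of $T$ and $\eta$. We find that $B_\eta$ consists of $O(T^{d\eta})$ cells and that

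$$\int_{B_\eta}|P(t+i\rho)|^{-2}dt\le(C\eta+o(1))T\gamma(T),\qquad\frac1{AT}\le\rho\le1.\tag{10}$$

**Lemma 7.4.** *Let $\rho=1/(AT)$. Then $\int_{\pi/v_0}^{2T}|P(t+i\rho)|^{-2}dt\lesssim T\gamma(T)$. If $d\ge2$ and $0<a<a'\le2$ are fixed, then*

$$\int_{aT}^{a'T}|P(t+i\rho)|^{-2}dt\sim(a'-a)T\gamma(T).$$

*Proof.* The first claim follows from (8) and Lemma 7.3.

For the second, fix $\eta$ and let $\rho_0=T^{\eta-2/d}\ge\rho$. On $[aT,a'T]\setminus B_\eta$, we have $|P(t)|\gtrsim T^\eta\rho_0$. Since $P'$ is bounded on the upper half-plane, $|P(t+i\rho)|\sim|P(t+i\rho_0)|$ uniformly on this set. In view of (10), it suffices to evaluate the integral at height $\rho_0$ and then let $\eta\to0$.

In (4), with $z=t+i\rho_0$, keep the indices $k$ such that

$$N:=k_0+\dots+k_d\le T^{2/d-\eta/2},\qquad|k-Np|\le T^{1/d-\eta/8}.$$

The moduli of the other terms have a negligible sum, by the factor $e^{-\rho_0k\cdot v}$ and by Hoeffding's inequality.

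Let $k\ne k'$ be two retained indices with $|(k-k')\cdot v|\le1$. As $k\cdot v=N\mu+O(T^{1/d-\eta/8})$, we get $|N-N'|\lesssim T^{1/d-\eta/8}$, and then $|k-k'|\lesssim T^{1/d-\eta/8}$. By (D), $|(k-k')\cdot v|\ge T^{-1+d\eta/8-o(1)}$. So the retained frequencies are separated by much more than $1/T$, and Theorem A.2 gives

$$\int_{aT}^{a'T}|P(t+i\rho_0)|^{-2}dt\sim(a'-a)T\sum_kw_k^2e^{-2\rho_0k\cdot v}.$$

We have $k\cdot v\asymp N$. By the local limit theorem, the last sum is equivalent to $(1-\eta)\gamma(T)$ if $d=2$, and it tends to $\gamma(\infty)$ if $d\ge3$. □

### 7.4. Proof of Proposition 3.1

Let $u\in S_m$ be real with $\|u\|=1$, and let $T=\sqrt{2m}$. For $0\le\rho\le1$,

$$\mathcal Ku(y)=\frac1{2\pi}\int_{\mathbb R+i\rho}e^{izy}\frac{u^*(-z)}{f_\Sigma^*(z)}dz.\tag{11}$$

Indeed, for $\rho>0$ this follows from (3) and (4) by termwise integration, and by Cauchy's theorem the integral does not depend on $\rho\in[0,1]$.

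Take first $\rho=0$. Fubini's theorem gives $\mathbb E\,\mathcal Ku(Z_1)=\int fu$. Also, $\hat a_j$ is given by the same integral as $\check a_j$, taken over all of $\mathbb R$. As $\pi\sqrt m>2T$, Lemma 7.1(1) shows that the difference is negligible.

Now fix $A\ge1$, and set $\rho=1/(AT)$ and $T'=(1+1/A)T$. Apply Lemma 7.1(1) to $u^*/\sqrt{2\pi}$, and the Cauchy-Schwarz inequality to (11). For $y\ge-T'$, we have $e^{-\rho y}\le e^{2/A}$, so that

$$(\mathcal Ku(y))^2\le\frac{e^{6/A}+o(1)}{2\pi}\int_{|t|\le T'}\frac{\mu^2|t+i\rho|^2}{|P(t+i\rho)|^2}dt.\tag{12}$$

For $y<-T'$, let $N_0$ be the first time at which $y+W_N\cdot v\ge-T'$. The strong Markov property gives

$$\mathcal Ku(y)=-\mu\,\mathbb E\sum_{N<N_0}u'(y+W_N\cdot v)+\mathbb E\,\mathcal Ku(y+W_{N_0}\cdot v).$$

The points in the sum are at least $\min_lv_l$ apart. So the sum is $O\big(\int_{-\infty}^{-T'}(|u'|+|u''|)\big)$, which is negligible by Lemma 7.1(1), applied in $S_{m+2}$ with $2A$. Thus (12) holds for all $y$. Taking the supremum over $u$ and $y$, its right-hand side bounds $V_m$.

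The integrand in (12) is bounded on $I_0$. So Lemma 7.4 gives $V_m\lesssim T^3\gamma(T)$, and shows that $|t|\le aT$ contributes $O(1+a^2T^3\gamma(T))$, uniformly in $a\le 1$. For $d\ge2$, the second part of Lemma 7.4 then shows that the integral is equivalent to $\frac23\mu^2T'^3\gamma(T)$. Letting $A\to\infty$ gives (6). □

### 7.5. Proof of Proposition 3.2

For $T=T_n(D)$, we have $\gamma(T)\sim\Gamma_n$ and

$$2^sD=\frac{\mu^2\Gamma_nT^{2s+3}}{\pi n}\int_0^1x^{s+2}(1-x^s)dx,\qquad r_n(D)=\frac{\mu^2\Gamma_nT^3}{\pi n}\int_0^1x^2(1-x^s)dx.\tag{13}$$

By Proposition 3.1, we may replace $\check a_j$ by $\hat a_j$. Let $\beta_j=(1-(j/m)^{s/2})_+$. The squared bias is at most $Dm^{-s}\le2^sDT^{-2s}$. By Abel summation and (6), the variance is at most

$$\frac1n\sum_{j=1}^m(\beta_{j-1}^2-\beta_j^2)V_j\le(1+o(1))\frac{\mu^2\Gamma_nT^3}{\pi n}\int_0^1x^2(1-x^s)^2dx.$$

By (13), the two bounds add up to $(1+o(1))r_n(D)$. □

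### 7.6. Proof of Theorem 4.1

The upper bound is in Corollary 3.1. For the lower bound, let $T=n^{2/(4s+7)}$, so that $n=T^{2s+7/2}$.

• **A progression of zeros.** The lattice $\mathcal L(T,T^{-1/2})$ satisfies $\lambda_1\lambda_2\asymp T^{-1/2}$, and $\lambda_2\to0$ by (9). Choose independent lattice vectors $e_1,e_2$ of lengths $\lambda_1,\lambda_2$, and a lattice point $e_0=(1,1)+o(1)$. Let $N_l=\lceil1/(100\lambda_l)\rceil$ and $N=N_1N_2\asymp\sqrt T$.

For $k=(k_1,k_2)$ with $0\le k_l<N_l$, the point $e_0+k_1e_1+k_2e_2$ is within $1/40$ of $(1,1)$. These points correspond to distinct integers $q_k\asymp T$, with $|\sqrt T\delta_{q_k}-1|\le1/40$. Since $\tau_q$ is linear in $(q,y_q)$, we can write $\tau_{q_k}=\tau+k\cdot\sigma$ with $\tau\in\mathbb R$ and $\sigma\in\mathbb R^2$. Lemma 7.2 provides zeros of $P$ of the form

$$z_k=\tau+k\cdot\sigma-i\varepsilon(1+\chi_k),\qquad\varepsilon=Q((0,1))/T,\quad\chi_k\in\mathbb C,\quad|\chi_k|\le1/8.\tag{14}$$

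Moreover $\operatorname{Re}z_k=2\pi q_k/v_0+o(1)$.

• **Perturbations.** Let $\psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $\theta\in\mathbb R^N$, set

$$u_k=\operatorname{Re}\Big[\frac i{z_k}\big(\psi e^{-iz_kx}\big)'\Big]=\operatorname{Re}\Big[\Big(\psi+\frac{i\psi'}{z_k}\Big)e^{-iz_kx}\Big],\qquad\Delta_\theta=\sum_k\theta_ku_k.$$

Then $\int u_k=0$. On $[1,\infty)$, products of these functions can be integrated explicitly. We get $\|u_k\|^2\asymp T$ and $\|x^au_k^{(b)}\|^2\lesssim T^{2a+2b+1}$, while $\int x^{2a}u_k^{(b)}u_{k'}^{(b)}=O(T^{2b})$ for $k\ne k'$. Since $N=o(T)$, Lemma 7.1(2) yields, with $\|\cdot\|_2$ the Euclidean norm,

$$\|\Delta_\theta\|^2\asymp T\|\theta\|_2^2,\qquad|\Delta_\theta|_s^2\lesssim T^{2s+1}\|\theta\|_2^2.\tag{15}$$

On the other hand,

$$f_\Sigma\star u_k(x)=\operatorname{Re}\Big[\frac{ie^{-iz_kx}}{\mu z_k}\Big(\psi(x)-\sum_lp_le^{iz_kv_l}\psi(x-v_l)\Big)\Big].$$

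Because $P(z_k)=0$, this function vanishes outside the fixed interval $I=[0,1+\max_lv_l]$. Two integrations by parts bound the scalar product of $f_\Sigma\star u_k$ and $f_\Sigma\star u_{k'}$ by $CT^{-2}(1+|q_k-q_{k'}|)^{-2}$. Hence

$$\|f_\Sigma\star\Delta_\theta\|^2\lesssim T^{-2}\|\theta\|_2^2.\tag{16}$$

• **A large set of uniformly small perturbations.** For $j\ge0$ and $y\in\mathbb R^2$, let $F_j(y)=\sum_k\theta_k\chi_k^je^{-ik\cdot y}$. By (14),

$$\sum_k\theta_ke^{-iz_kx}=e^{-i\tau x-\varepsilon x}\sum_{j\ge0}\frac{(-\varepsilon x)^j}{j!}F_j(x\sigma).\tag{17}$$

Consider the regular grid of $16N_1\times16N_2$ points on $(\mathbb R/2\pi\mathbb Z)^2$. By Bernstein's inequality for trigonometric polynomials, $\sup|F_j|$ is at most twice the maximum of $|F_j|$ on the grid.

Let $\Theta$ be the set of $\theta\in[-1,1]^N$ such that $|\operatorname{Re}F_j|$ and $|\operatorname{Im}F_j|$ are at most $4^{-j}\sqrt N$ on the grid, for all $j$. Each constraint bounds a linear form by one in absolute value. The squared norms of these forms add up to at most

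$$N+256N\sum_{j\ge0}4^{-j}\le19^2N.$$

By Theorem A.3, $\operatorname{vol}(\Theta)\ge(2/19)^N$. A Euclidean ball of radius $r\sqrt N$ has volume at most $(r\sqrt{2\pi e})^N$. Therefore a maximal $(\sqrt N/200)$-separated subset $\Theta_0$ of $\Theta$ has at least $e^N$ elements.

For $\theta\in\Theta$, we have $\sup|F_j|\le3\cdot4^{-j}\sqrt N$. The terms containing $\psi'$ contribute $O(N/T)$ to $\Delta_\theta$, on $[0,1]$ only. So (17) gives

$$|\Delta_\theta(x)|\le C_0T^{1/4}e^{-\varepsilon x/2}\mathbf 1_{x\ge0}.\tag{18}$$

• **Conclusion.** For a small constant $c>0$ and $\theta\in\Theta_0$, let

$$f_\theta=(1-\pi_T)\phi+cT^{-s-3/4}\Big(C_0T^{1/4}\psi(x+1)e^{-\varepsilon x/2}+\Delta_\theta\Big).$$

Here $\pi_T=O(T^{1/2-s})=o(1)$ makes the integral equal to one, and does not depend on $\theta$. By (18), $f_\theta\ge\phi/2$. By (15) and Lemma 7.1(2), $|f_\theta|_s\lesssim c$. Hence $f_\theta\in\mathcal F$ if $c$ is small.

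By (15), two distinct hypotheses satisfy $\|f_\theta-f_{\theta'}\|^2\gtrsim c^2T^{-2s}$. The densities $f_\Sigma\star f_\theta$ coincide outside $I$ and are uniformly bounded below on $I$. Bound the Kullback-Leibler divergence by the $\chi^2$-divergence and use (16). The divergence between the laws of two $n$-samples is then at most

$$Cnc^2T^{-2s-3/2}T^{-2}N=Cc^2N.$$

For $c$ small enough, Theorem A.4 gives $R_n^\star\gtrsim T^{-2s}=n^{-4s/(4s+7)}$. □

### 7.7. Proof of Theorem 4.2

The upper bound is Proposition 3.2. For the lower bound, we follow the Bayesian scheme of Pinsker (1980), with the van Trees inequality as in Schipper (1996), but we place the prior on the density of $Z$.

Fix $0<\eta<\min(1/(4d),D/2)$. Set $\kappa=\eta/10$ and $T=T_n(D-2\eta)$. Then $\gamma(T)\sim\Gamma_n$ and $n\asymp T^{2s+3}\gamma(T)$.

• **The central density.** Let $\nu=s+(1+\kappa)/2>1$. Split $(1+x^2)^{-\nu/2}$ by a smooth dyadic partition of unity. By Lemma 7.1(2), the piece located at $|x|\asymp2^j$ has seminorm $O(2^{j(s+1/2-\nu)})$, and these bounds are summable. Mixing $\phi$ with a small multiple of this function, we obtain a fixed density $f_0$ such that

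$$|f_0|_s^2\le\eta,\qquad f_0(x)\gtrsim(1+|x|)^{-\nu}.$$

The density $g_0=f_\Sigma\star f_0$ is continuous and positive. Fix a smooth real function $b$, compactly supported in some interval $(-B,B)$, with $b^2\le g_0$ and $\|b\|^2\ge1-\eta$.

• **Perturbations.** Let $t_k=\pi k/B$ and $J_k=[t_k-T^\kappa,t_k+T^\kappa]$. We retain the integers $k$ such that $\eta T\le t_k\le(1-\eta)T$ and $J_k\cap B_\eta=\emptyset$. Unless otherwise stated, sums are over these $k$.

Let $\varepsilon_k$ be the smallest $\delta_q^2$ over the cells $I_q$ which meet $J_k$. Each cell meets $O(T^\kappa)$ intervals $J_k$. So the definition of $B_\eta$ and Lemma 7.3 give

$$\varepsilon_k\ge T^{\eta-1},\qquad\sum_k\varepsilon_k^{-1}\lesssim T^{1+\kappa}\gamma(T).\tag{19}$$

The functions $e_{k,1}=B^{-1/2}\cos(t_kx)$ and $e_{k,2}=B^{-1/2}\sin(t_kx)$ are orthonormal on $(-B,B)$. Define

$$\zeta_{k,l}=b\Big(e_{k,l}-\frac{\int be_{k,l}}{\|b\|^2}\,b\Big),\qquad u_{k,l}^*=\frac{\zeta_{k,l}^*}{f_\Sigma^*},\qquad U_k=u_{k,1}-iu_{k,2}.$$

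The $u_{k,l}$'s are real Schwartz functions with integral zero, and $f_\Sigma\star u_{k,l}=\zeta_{k,l}$.

Up to a term which is negligible in every Schwartz seminorm, $U_k^*(t)=B^{-1/2}b^*(t-t_k)/f_\Sigma^*(t)$. Outside $J_k$, this function and its derivatives are negligible, even with polynomial weights, because $b^*$ decays rapidly. We omit these negligible terms below. On $J_k\cap I_q$, (3) and (7) give, for each fixed $j$,

$$|(U_k^*)^{(j)}(t)|\lesssim T(|t-\tau_q|+\varepsilon_k)^{-1-j}.\tag{20}$$

• **A trace formula.** For every fixed continuous $F:[0,1]\to[0,1]$, we claim that

$$-C\eta-o(1)\le\frac\pi{\mu^2T^3\gamma(T)}\sum_kF(t_k/T)\|U_k\|^2-\int_0^1x^2F(x)dx\le o(1).\tag{21}$$

Indeed, by the Plancherel and Parseval identities,

$$\|U_k\|^2=\frac{\mu^2}{2\pi B}\int_{J_k}\frac{t^2|b^*(t-t_k)|^2}{|P(t)|^2}dt,\qquad\sum_{k\in\mathbb Z}|b^*(t-t_k)|^2=2B\|b\|^2 .$$

On $J_k$, we have $|P(t)|\sim|P(t+i/T)|$ and $F(t_k/T)=F(t/T)+o(1)$, uniformly. As $\|b\|\le1$, Lemma 7.4 gives the upper bound.

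For the lower bound, let $t\in[2\eta T,(1-2\eta)T]$ be at distance more than $2T^\kappa$ from $B_\eta$. Then every $k$ with $t\in J_k$ is retained. So it remains to bound the integral of $|P(t+i/T)|^{-2}$ over the part of $[2\eta T,T]$ within $2T^\kappa$ of $B_\eta$.

The set $B_\eta$ itself is handled by (10). Any other cell $I_{q'}$ involved satisfies $0<|q'-q|\lesssim T^\kappa$ for some $I_q\subset B_\eta$. By (D), $\delta_{q'}\ge\delta_{|q'-q|}-\delta_q\ge T^{-\kappa}$ for large $T$. By (8), these cells contribute $O(T^{d\eta+3\kappa})=o(T)$ in total. This proves (21).

• **The prior.** Let the $\xi_{k,l}$'s be *i.i.d.* with a fixed smooth, even, compactly supported density, having variance one and Fisher information at most $1+\eta$. Set

$$\sigma_k^2=\frac{(T/t_k)^s-1}n\asymp\frac1n,\qquad\theta_{k,l}=\sigma_k\xi_{k,l},\qquad\Delta_\theta=\sum_{k,l}\theta_{k,l}u_{k,l},\qquad f_\theta=f_0+\Delta_\theta .$$

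We show in the next two steps that $f_\theta\in\mathcal F$ with probability tending to one.

• **The smoothness constraint.** Let $J=\lceil s/2\rceil$. For every $\eta'>0$, there is $C'$ such that $x^s\le x_0^s+\eta'+C'(x-x_0)^{2J}$ for all $x\ge0$ and $x_0\in[0,1]$. Taking $x=2j/T^2$ and $x_0=t_k^2/T^2$, we get

$$2^s|U_k|_s^2\le(t_k^{2s}+\eta'T^{2s})\|U_k\|^2+C'T^{2s-4J}\|(\mathcal H-t_k^2)^JU_k\|^2 .$$

The operator $\mathcal H$ commutes with the Fourier transform. On $J_k$, the polynomial $t^2-t_k^2-1$ and its derivatives are $O(T^{2-2\eta})$. By (19) and (20), each derivative of $U_k^*$ costs a factor $O(T^{1-\eta})$. Therefore

$$\sum_k\|(\mathcal H-t_k^2)^JU_k\|^2\lesssim T^{4J(1-\eta)}\sum_k\frac{T^{2+\kappa}}{\varepsilon_k}=o(T^{4J+3}\gamma(T)).$$

Use (21) with $F(x)=x^s(1-x^s)$, then (13), and let $\eta'\to0$. We obtain

$$\mathbb E|\Delta_\theta|_s^2=\sum_k\sigma_k^2|U_k|_s^2\le D-2\eta+o(1).$$

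Likewise, $\mathbb E\|\Delta_\theta\|^2\lesssim r_n(D)$.

We now show that these two quadratic forms concentrate. Each point belongs to $O(T^\kappa)$ intervals $J_k$. So (19), (20) and Lemma 7.1(2) give, for every vector $\theta$,

$$\|\Delta_\theta\|^2+T^{-2s}|\Delta_\theta|_s^2\lesssim T^{3-\eta+2\kappa}\|\theta\|_2^2 .$$

Thus, as quadratic forms in $\xi$, $|\Delta_\theta|_s^2$ and $\|\Delta_\theta\|^2/r_n(D)$ have bounded trace and operator norm $o(1)$. The variance of a nonnegative quadratic form in $\xi$ is at most a constant times the product of these two quantities, so both variances tend to zero. The cross term in $|f_0+\Delta_\theta|_s^2$ is centred, and its variance is $o(1)$ by the same operator bound. Hence, for some constant $C_1$, with probability tending to one,

$$|f_\theta|_s^2\le D,\qquad\|\Delta_\theta\|^2\le C_1r_n(D).\tag{22}$$

We have also shown that $\mathbb E\|\Delta_\theta\|^4\lesssim r_n(D)^2$.

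• **Positivity.** We have $|x^jU_k(x)|\le\int|(U_k^*)^{(j)}|$. So (20) gives, for each fixed $j$,

$$|U_k(x)|\lesssim T^{1+2\kappa}(1+\varepsilon_k|x|)^{-j}.\tag{23}$$

For a given $x$, $(1+|x|)^\nu\Delta_\theta(x)$ is a sum of independent, centred and bounded variables. By (23), (19) and $2s>1$, the squares of their bounds add up to at most a constant times

$$\frac{T^{2+4\kappa}}n\sum_k\varepsilon_k^{-2\nu}\lesssim\frac{T^{3+5\kappa}\gamma(T)}n\,T^{(1-\eta)(2s+\kappa)}\lesssim T^{6\kappa-2s\eta}\le T^{-4\kappa}.$$

By Hoeffding's inequality, $(1+|x|)^\nu|\Delta_\theta(x)|\le T^{-\kappa}$ outside an event of negligible probability.

Take $C_2$ large. For $|x|\ge T^{C_2}$, the same inequality holds surely, by (23). On $[-T^{C_2},T^{C_2}]$, the function $(1+|x|)^\nu\Delta_\theta(x)$ has a Lipschitz constant polynomial in $T$. A union bound over a grid of polynomial size shows that $\sup_x(1+|x|)^\nu|\Delta_\theta(x)|\to0$ in probability.

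Let $\Omega$ be the event on which $f_\theta\ge0$ and (22) holds. Then $\mathbb P(\Omega)\to1$, and $f_\theta\in\mathcal F$ on $\Omega$.

• **The Bayes risk.** Let $g_\theta=g_0+\sum\theta_{k,l}\zeta_{k,l}=f_\Sigma\star f_\theta$. On the whole support of the prior, $g_\theta-g_0$ vanishes outside $(-B,B)$ and is $O(T/\sqrt n)=o(1)$. So $g_\theta$ is a density, even outside $\Omega$, and $g_\theta/g_0\to1$ uniformly.

The function $\zeta_{k,l}$ is $b$ times an orthogonal projection of $e_{k,l}$, and $b^2\le g_0$. Hence $\int(\sum c_{k,l}\zeta_{k,l})^2/g_0\le\sum c_{k,l}^2$ for all real $c_{k,l}$. The Fisher information matrix of $(g_\theta)$ is therefore at most $(1+\eta)\mathrm{Id}$ for large $n$.

Let $\hat f$ be any estimator. Project $\hat f-f_0$ on the ball of squared radius $C_1r_n(D)$ in the span of the $u_{k,l}$'s, and write the result as $\Delta_{\hat\theta}$ with $\hat\theta$ bounded. On $\Omega$, this does not increase the loss. By the Cauchy-Schwarz inequality and the fourth moment bound, $\mathbb E[\|\Delta_{\hat\theta}-\Delta_\theta\|^2\mathbf 1_{\Omega^c}]=o(r_n(D))$. Theorem A.5 now gives

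$$R_n(\hat f)+o(r_n(D))\ge\mathbb E\|\Delta_{\hat\theta}-\Delta_\theta\|^2\ge\frac1{1+\eta}\sum_k\frac{\|U_k\|^2}{n+\sigma_k^{-2}}=\frac{1}{(1+\eta)n}\sum_k\Big(1-\frac{t_k^s}{T^s}\Big)\|U_k\|^2,$$

where the remainder does not depend on $\hat f$. By (21) and (13), the last expression is at least $(1-C\eta-o(1))r_n(D-2\eta)$. Let $n\to\infty$ and then $\eta\to0$. □

### 7.8. Proof of Proposition 5.1

Let $b$ be a smooth, even, compactly supported density. For large $\tau$, set

$$f_\pm(x)=(1-c\tau^{1/2-s})\phi(x)+c\tau^{-s-1/2}b(x/\tau)(1\pm\sin\tau x).$$

By Lemma 7.1(2), $f_\pm\in\mathcal F$ for a small fixed $c$. Moreover $|f_+^*-f_-^*|\gtrsim\tau^{1/2-s}$ on an interval $|t-\tau|\le c'/\tau$. For $f\in\mathcal F$,

$$2\pi\,\mathbb E\|f_K^\diamond-f\|^2=\int|1-K^*f_\Sigma^*|^2|f^*|^2+\frac1n\int|K^*|^2(1-|f^*f_\Sigma^*|^2).$$

We have $|f_\Sigma^*(t)|\le2/3$ for $t\ge3/\mu$. Averaging over $f_\pm$ gives

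$$R_n(f_K^\diamond)\gtrsim\tau^{1-2s}\int_{|t-\tau|\le c'/\tau}|1-K^*f_\Sigma^*|^2+\frac1n\int_{t\ge3/\mu}|K^*|^2.\tag{24}$$

For large $T$, Dirichlet's theorem provides $q\le T$ with $\delta_q\le1/T$, and (D) forces $q\ge T^{1-o(1)}$. By (3) and (7), $|f_\Sigma^*|\le T^{-3+o(1)}$ on $I=[\tau_q-T^{-2},\tau_q+T^{-2}]$.

Consider first the cut-off estimator. For bounded $\ell$, (24) with a large fixed $\tau$ bounds the risk below by a positive constant. For large $\ell$, take $\tau=2\pi\ell$, and take for $T$ a small multiple of $\ell$, so that $I\subset[0,\pi\ell]$. Then (24) gives $R_n(f^\diamond_\ell)\gtrsim\ell^{-2s}+\ell^{4-o(1)}/n$, and the first claim follows.

For a general $K$, take $\tau=\tau_q$. At each point of $I$, either $|1-K^*f_\Sigma^*|\ge1/2$ or $|K^*|\ge T^{3-o(1)}$. Hence

$$R_n(f_K^\diamond)\gtrsim T^{-2}\min\big(T^{1-2s},T^{6-o(1)}/n\big).$$

The choice $T=n^{1/(2s+5)}$ gives the second claim. □

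## Appendix A. Classical results used in the proofs

**Theorem A.1** (Minkowski and Mahler, see Cassels (1959), Chapter VIII; Henk (2002)). *Let $\mathcal L$ be a lattice in $\mathbb R^r$, with successive minima $\lambda_1\le\dots\le\lambda_r$ for the sup norm. Let $\lambda^*$ be the smallest sup norm of a nonzero vector of the dual lattice. With constants depending only on $r$,*

$$\prod_j\lambda_j\asymp\operatorname{covol}(\mathcal L),\qquad\lambda_r\lesssim1/\lambda^*,\qquad\#(\mathcal L\cap[-1,1]^r)\lesssim\prod_j\max(1,\lambda_j^{-1}).$$

**Theorem A.2** (Montgomery and Vaughan (1974)). *If finitely many real numbers $x_k$ are at least $\delta$ apart, then for every bounded interval $I$ and all complex $c_k$, with an absolute implied constant,*

$$\int_I\Big|\sum_kc_ke^{itx_k}\Big|^2dt=\big(|I|+O(1/\delta)\big)\sum_k|c_k|^2.$$

**Theorem A.3** (Vaaler (1979); Ball and Pajor (1990)). *If finitely or countably many vectors $x_j\in\mathbb R^N$ satisfy $\sum_j\|x_j\|_2^2\le r^2N$, then $\{\theta:|x_j\cdot\theta|\le1\text{ for all }j\}$ has volume at least $(2/r)^N$.*

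For finitely many vectors spanning $\mathbb R^N$, the map $\theta\mapsto(x_j\cdot\theta)_j$ sends this set onto a central section of a cube of side 2. That section has volume at least $2^N$ by Vaaler's theorem, and the map multiplies volumes by at most $r^N$. The countable case follows by a monotone limit.

**Theorem A.4** (Fano's lemma, see Tsybakov (2009), Theorem 2.5). *Let $f_0,\dots,f_M\in\mathcal F$, $M\ge2$, be at mutual $\mathbb L^2$-distances at least $\delta$. Assume that the Kullback-Leibler divergences between the corresponding laws of the sample are at most $(\log M)/10$. Then $R_n^\star\ge c\delta^2$ for an absolute constant $c>0$.*

**Theorem A.5** (Van Trees (1968), Section 2.4). *Let $\theta$ have a smooth, compactly supported density with finite Fisher information matrix $\mathcal I_0$. Given $\theta$, let $n$ independent observations have a positive density which is affine in $\theta$, with Fisher information matrix $\mathcal I(\theta)$ bounded on the support of the prior. Then every bounded estimator $\hat\theta$ satisfies, in the order of symmetric matrices,*

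$$\mathbb E\big[(\hat\theta-\theta)\,{}^t(\hat\theta-\theta)\big]\ge\big(\mathcal I_0+n\,\mathbb E\,\mathcal I(\theta)\big)^{-1}.$$
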